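# Minimax robust estimation for general integer-valued time series with exogenous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines how accurately a count time series with covariates can be estimated when $m$ of its $n$ observations are replaced by arbitrary values. The conditional distribution belongs to the exponential family, its mean depends on the infinite past, and the law of the covariates is unknown. When the outliers affect the counts, the minimax rate is $n^{-1/2}+m/n$, as for independent data. For INGARCH-X models, the same rate holds when the covariates are also corrupted, by values of any size. The estimator does not know $m$. A one-step update is asymptotically equivalent to maximum likelihood on the clean sample when $m=o(\sqrt n)$. The proofs rest on bounded estimating functions that are exactly centred and to which each observation makes a bounded total contribution. We also show that one outlier breaks down the minimum density power divergence estimator, and that with corrupted covariates the linear rate can fail if the state of the model is hidden.

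## 1 Introduction

Observation-driven models describe a series of counts through a conditional mean which depends on the past. The INGARCH model (Ferland *et al.* (2006), Fokianos *et al.* (2009)) has been extended to exponential families (Davis and Liu (2016)) and to covariates (Agosto *et al.* (2016)). Maximum likelihood estimation in these models is sensitive to outliers; see Fokianos and Fried (2010) and Elsaied and Fried (2014).

A popular remedy is the minimum density power divergence estimator (MDPDE) of Basu *et al.* (1998). It was adapted to count series by Kang and Lee (2014) and Kim and Lee (2020). Diop and Kengne (2020) extended it to models with infinite memory and exogenous covariates. Their theorems concern clean data, and robustness is examined by simulation. In their Table 2, with 2% of additive outliers and $n=1000$, a coefficient equal to $0.15$ is estimated on average between $0.107$ and $0.113$, whatever the tuning parameter. This raises the question of how much damage is unavoidable.

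The difficulty is propagation: an outlier enters every later conditional mean, and a larger outlier takes longer to fade. Martin and Yohai (1986) studied this effect for moving averages. Muler and Yohai (2008) and Muler *et al.* (2009) limit it by truncating the recursion. Truncation changes the model, so they recover consistency by choosing between a truncated and an ordinary fit. Yang and Sandberg (2026) delete a patch after each outlier, assuming that the outliers have been located.

We show that propagation need not affect the rate. For the exponential family models of Diop and Kengne (2020) with strictly exogenous covariates, the results are as follows.

(i) If $m$ counts are replaced, at times and by values chosen after seeing the sample, then $\theta^*$ can be estimated at the rate $n^{-1/2}+m/n$. There is no logarithmic loss, two moments suffice, and the covariates need not be mixing. The rate is optimal in each model of the class.

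(ii) Under an observability condition, the same holds when $m$ pairs $(Y_t,X_t)$ are replaced. We verify the condition for Poisson, negative binomial and binary INGARCH-X models, and show that it cannot simply be dropped.

(iii) Full efficiency is compatible with $o(\sqrt n)$ arbitrary outliers.

To our knowledge, the closest result is that of Alquier *et al.* (2026). They obtain a bound linear in $m/n$ for a kernel distance between finite-dimensional marginals, in models that specify the law of the whole process. Here the covariate law is an infinite-dimensional nuisance, and the bounds concern the parameter itself.

For (i), we centre a bounded statistic by its model expectation, as in the robust indirect inference of Genton and Ronchetti (2003). This fails for (ii), since the expectation is itself exposed to covariate outliers. The main new step replaces it by a series of bounded corrections over doubling windows. The iteration is reminiscent of bootstrap bias correction (Hall and Martin (1988)). The aim of a moment condition free of an unobserved state is shared with Bonhomme (2012).

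Section 2 gives the model, the estimators and the main results. Section 3 treats examples, and Section 4 contains the proofs. Numerical implementation is not studied.

## 2 Model specification and estimation

### 2.1 Model formulation

Let $Z_t=(Y_t,X_t)$ take values in $E=\mathcal Y\times\mathcal X$, where $\mathcal Y\subset\mathbb N_0$ and the Borel set $\mathcal X\subset\mathbb R^{d_x}$ both contain $0$. We write $\|\cdot\|$ for the Euclidean norm, $\|z\|=y+\|x\|$ for $z=(y,x)$, and $\|\cdot\|_2$ for the $L^2$ norm. The symbol $[\,\cdot\,]_M$ denotes coordinatewise projection on $[-M,M]$.

The process $X=(X_t)_{t\in\mathbb Z}$ is stationary and ergodic, with unknown law. Given $X$ and the past counts,
$$Y_t\sim g(\cdot\,|\lambda_t(\theta^*)),\qquad \lambda_t(\theta)=f_\theta(Z_{t-1},Z_{t-2},\dots).\tag{2.1}$$
Here $g(\cdot|\lambda)$ has mean $\lambda$ and support $\mathcal Y$. The parameter $\theta^*$ is interior to a compact convex set $\Theta\subset\mathbb R^d$. Derivatives in $\theta$ are denoted by $\partial$. We make the following assumptions, where $K$ is a known constant.

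**(A0)** $g$ is a one-parameter natural exponential family with variance function $V$. The function $f_\theta$ takes values in a closed interval $\Lambda$ contained in the open range of the mean, and $1/V$ is bounded and Lipschitz on $\Lambda$.

**(A1)** $f_\theta$ is twice continuously differentiable in $\theta$, and
$$|f_\theta(z)-f_\theta(z')|\le\sum_{i\ge1}\big\{a_i(\theta)|y_i-y_i'|+b_i\|x_i-x_i'\|\big\},$$
$$\|\partial^jf_\theta(z)-\partial^jf_\theta(z')\|\le\sum_{i\ge1}c_i\|z_i-z_i'\|\qquad(j=1,2),$$
where $0\le a_i(\theta)\le b_i\le c_i$, $\ \sup_\theta\sum_ia_i(\theta)<1$, $\ \sum_i\sqrt i\,b_i<\infty$ and $\sum_ic_i<\infty$.

**(A2)** $\mathbb E\|Z_0\|^2\le K$.

**(A3)** $\mathbb E\min\big\{1,\ |\lambda_0(\theta)-\lambda_0(\theta^*)|^2/\|\theta-\theta^*\|^2\big\}\ge1/K$ for all $\theta\ne\theta^*$.

Assumptions (A1) and (A2) follow from those under which Diop and Kengne (2020) prove asymptotic normality. By compactness and dominated convergence, (A3) holds for some $K$ under their identifiability conditions. These say that $\lambda_0(\theta)=\lambda_0(\theta^*)$ a.s. only if $\theta=\theta^*$, and that $u^T\partial\lambda_0(\theta^*)=0$ a.s. only if $u=0$.

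We use the usual quantile construction. Let $(U_t)$ be i.i.d. uniform variables independent of $X$, and let $G_\lambda^{-1}$ be the quantile function of $g(\cdot|\lambda)$. The family is stochastically ordered, so
$$\mathbb E|G_\lambda^{-1}(U_t)-G_{\lambda'}^{-1}(U_t)|=|\lambda-\lambda'|.\tag{2.2}$$
By contraction in $L^1$, the equation $Y_t=G^{-1}_{f_\theta(Z_{t-1},\dots)}(U_t)$ has a unique stationary integrable solution $Y^\theta$ which is a causal function of $(U,X)$. It is ergodic. See Doukhan and Wintenberger (2008), Davis and Liu (2016) and Debaly and Truquet (2021) for such constructions. We put $Z^\theta=(Y^\theta,X)$ and $Z=Z^{\theta^*}$.

Outliers of arbitrary size in the covariates will be handled for models generated by a recursion
$$\lambda_t=F_\theta(\lambda_{t-1},\dots,\lambda_{t-p};Z_{t-1},\dots,Z_{t-p}).\tag{2.3}$$
The *state* at time $s$ is $\sigma_s=(\lambda_u,Z_u)_{s-p<u\le s}\in(\Lambda\times E)^p$. The *filter restarted at time $s$*, denoted by $\lambda^{(s)}_u$, is the projection of $Y_u$ on $\Lambda$ for $s<u\le s+p$, and follows (2.3) afterwards. It uses only observations later than $s$.

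**(B)** (Observability.) The function $f_\theta$ is generated by (2.3), where $F_\theta$ takes values in $\Lambda$ and, for some $\beta\in(0,1)$,
$$|F_\theta(l;z)-F_\theta(l';z')|\le\beta\max_i|l_i-l_i'|+K\sum_i\|z_i-z_i'\|.$$
Moreover, there is $\varrho\in(0,1)$ such that, for the model run with any $\theta$, any state at time $0$ and any covariate path,
$$\mathbb E\,\big\|g(\cdot|\lambda_t)-g(\cdot|\lambda_t^{(0)})\big\|_{\ell^1}\le K\varrho^t\qquad(t>p).\tag{2.4}$$

Instead of $(Z_1,\dots,Z_n)$, we observe an arbitrary $\widetilde Z\in E^n$. Let $m(\widetilde Z)=\#\{t:\widetilde Z_t\ne Z_t\}$, and set
$$N(\widetilde Z)=\begin{cases}m(\widetilde Z)&\text{if (B) is assumed},\\[2pt] m(\widetilde Z)+\sum_{t=1}^n\|\widetilde X_t-X_t\|&\text{otherwise}.\end{cases}$$
In every model, $N=m$ if only the counts are corrupted, and $N=O(m)$ if $\mathcal X$ is bounded.

### 2.2 Estimators based on exactly centred statistics

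A statistic at time $t$ has *window* $k$ if it is a function of $Z_{t-k+1},\dots,Z_t$. Fix integers $1\le M\le J\le k/4$, with $k\ge2p$ under (B). Put
$$\lambda_{t,J}(\theta)=f_\theta(Z_{t-1},\dots,Z_{t-J},0,\dots),\qquad \mu_M(\lambda)=\sum_y(y\wedge M)\,g(y|\lambda).$$
An *instrument* is a variable $v_t=v(Z_{t-1},\dots,Z_{t-J})$ with $|v|\le1$. Our starting point is
$$\psi_t(\theta)=v_t\big\{Y_t\wedge M-\mu_M(\widehat\lambda_t(\theta))\big\},$$
where $\widehat\lambda_t=\lambda_t^{(t-k)}$ under (B), and $\widehat\lambda_t=\lambda_{t,k-1}$ otherwise. This statistic has window $k$ and is bounded by $M$, but it is not centred.

**Centring in the general model.** For $x\in\mathcal X^n$, let $Y^{\theta,x}$ be the solution of the model with the covariate path $x$, extended by $0$ to $t\le0$. Let $\bar\psi_t(\theta,x)$ be the expectation of $\psi_t(\theta)$ along $(Y^{\theta,x},x)$. Define
$$Q_n^v(\theta)=\frac1n\sum_{t=k}^n\big\{\psi_t(\theta)-\bar\psi_t(\theta,\widetilde X)\big\},$$
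where $\psi_t$ is computed from $\widetilde Z$.

**Centring under (B).** Let $k_j=2^jk$ and $\Psi_{0,t}=\psi_t(\theta)$. Suppose that $\Psi_{j,t}$ has been defined and has window $k_j$. Let $H_j(\sigma,x)$ be its expectation when the model with parameter $\theta$ starts from the state $\sigma$ at time $t-k_j$, with covariates $x$ in the window. Let $\widehat\sigma_{j,t}$ be the state at time $t-k_j$ given by the filter restarted at time $t-k_{j+1}$. Set
$$\Gamma_{j,t}=H_j\big(\widehat\sigma_{j,t},(X_u)_{t-k_j<u\le t}\big),\qquad\Psi_{j+1,t}=\Psi_{j,t}-\Gamma_{j,t}.\tag{2.5}$$
Both have window $k_{j+1}$. In this case we define
$$Q_n^v(\theta)=\frac1n\Big\{\sum_{k\le t\le n}\psi_t(\theta)-\sum_{j\ge0}\ \sum_{k_{j+1}\le t\le n}\Gamma_{j,t}\Big\},$$
where all terms are computed from $\widetilde Z$.

**The estimator.** Take $M=1$. Let $Q_n(\theta)=\max_v|Q_n^v(\theta)|$, where the maximum is over the instruments
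$$v_t=\Big[\int_0^1u^T\partial\lambda_{t,J}\big(\theta'+s(\theta''-\theta')\big)\,ds\Big]_1\tag{2.6}$$
with $(\theta',\theta'',u)$ in a finite $1/J$-net of $\Theta^2\times\mathbb S^{d-1}$.

We minimize $Q_n$ over successively finer local nets, in the manner of Le Cam (1986). Fix $\gamma\in(0,1)$, let $\delta_j=2^{-j}\operatorname{diam}\Theta$, and let $\Theta_j$ be a maximal $\gamma\delta_j$-separated subset of $\Theta$. Starting from any $\theta_0\in\Theta$, put
$$\theta_{j+1}=\operatorname{argmin}\big\{Q_n(\theta):\ \theta\in\Theta_j,\ \|\theta-\theta_j\|\le2\delta_j\big\}.$$
The estimator is $\widehat\theta_n=\theta_{j_n}$, where $j_n=\lceil\frac12\log_2n\rceil$.

The following theorem is the main result.

**Theorem 2.1.** *Assume (A0)–(A3). There are $J,k,\gamma$ and $C$, depending only on the model and $K$, with the following property. For every $\kappa\ge1$, on an event of probability at least $1-C\kappa^{-2}-o(1)$,*
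$$\big\|\widehat\theta_n(\widetilde Z)-\theta^*\big\|\le C\Big(\frac{\kappa}{\sqrt n}+\frac{N(\widetilde Z)}n\Big)\qquad\text{for all }\widetilde Z\in E^n.\tag{2.7}$$

In particular, a proportion $\varepsilon$ of outliers in the counts causes an asymptotic bias of at most $C\varepsilon$, whatever their sizes and positions. Under (B), this also covers outliers in the covariates.

For efficiency, let $v_t(\theta)=[\partial\lambda_{t,J}(\theta)/V(\lambda_{t,J}(\theta))]_M$. Let $\mathbf Q_n(\theta)$ be the vector with entries $MQ_n^v(\theta)$, where $v$ runs over the coordinates of $v_t(\theta)/M$. Still using $\widetilde Z$, define
$$\widehat I_n(\theta)=\frac1n\sum_{J<t\le n}v_t(\theta)[\partial\lambda_{t,J}(\theta)]_M^T,\qquad\check\theta_n=\widehat\theta_n+\widehat I_n(\widehat\theta_n)^{-1}\mathbf Q_n(\widehat\theta_n).$$
The update is omitted if it is undefined or longer than $n^{-1/2}\log n$. It has its own tuning constants $M,J,k$. Finally, with $\lambda_t=\lambda_t(\theta^*)$, let
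$$I=\mathbb E\,\frac{\partial\lambda_0\,\partial\lambda_0^T}{V(\lambda_0)},\qquad S_n=\frac1{\sqrt n}\sum_{t=1}^n\frac{Y_t-\lambda_t}{V(\lambda_t)}\,\partial\lambda_t$$
be the Fisher information and the score of the clean process.

**Theorem 2.2.** *Assume (A0)–(A3), and let $m_n=o(\sqrt n)$. There are sequences $M,J,k\to\infty$, depending only on the model, $K$ and $(m_n)$, such that*
$$\sup_{N(\widetilde Z)\le m_n}\big\|\sqrt n\big(\check\theta_n(\widetilde Z)-\theta^*\big)-I^{-1}S_n\big\|\longrightarrow0$$
*in outer probability. Consequently, $\sqrt n(\check\theta_n-\theta^*)\xrightarrow{\mathcal D}\mathcal N_d(0,I^{-1})$ under any such contamination.*

The next theorem shows that (2.7) cannot be improved in any model, even if the covariates are clean and their law is known.

**Theorem 2.3.** *Assume (A0)–(A3). There is $c>0$ such that the following holds for large $n$, for $0\le m\le n$, and for every $\theta\in\Theta$ with $h=\|\theta-\theta^*\|\le c\max(n^{-1/2},m/n)$. For every estimator, under at least one of $\theta^*$ and $\theta$, there is with probability at least $1/3$ a modification of at most $m$ counts which makes the error at least $h/2$.*

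## 3 Examples

### 3.1 INGARCH-X models

Consider
$$\lambda_t=\phi_\theta(Z_{t-1},\dots,Z_{t-p})+\sum_{i=1}^p\beta_i\lambda_{t-i},\tag{3.1}$$
where the $\beta_i\ge0$ are coordinates of $\theta$ and $\phi_\theta\ge\underline c>0$. Suppose that $\phi_\theta$ is twice continuously differentiable in $\theta$, and that it and its first two derivatives are Lipschitz in the observations, uniformly on $\Theta$. Let $\alpha_i(\theta)$ be a Lipschitz constant of $\phi_\theta$ in $y_i$, and assume that $\sup_\theta\sum_i(\alpha_i+\beta_i)<1$.

Expanding the recursion gives (A1), with geometric $b_i,c_i$ and $\sum_ia_i(\theta)=\sum_i\alpha_i/(1-\sum_i\beta_i)$. This class contains the linear INGARCH-X models of all orders, and the knot model of Davis and Liu (2016) with a given knot.

**Proposition 3.1.** *Assumption (B) holds for (3.1), with $K$ large enough, in each of the following cases:*

*(i) $g$ is Poisson;*

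*(ii) $g$ is negative binomial with known size, and $\phi_\theta(z)\ge c\sum_i\beta_iy_i$ for some $c>0$;*

*(iii) (A0) holds with $\Lambda$ bounded, as for binary series.*

For the NB-INGARCH-X$(1,1)$ model, (ii) holds when the coefficient of $Y_{t-1}$ is bounded away from zero on $\Theta$. In all three cases, under (A2) and (A3), the minimax rate with $m$ arbitrary pairs is therefore $n^{-1/2}+m/n$.

### 3.2 The MDPDE in the Poisson INGARCH-X model

Consider the Poisson model with $\lambda_t=\alpha_0+\alpha_1Y_{t-1}+\beta_1\lambda_{t-1}+\gamma_1|X_{t-1}|$, used in the data analysis of Diop and Kengne (2020). Assume that $\alpha_0,\alpha_1>0$, $0<\beta_1<1$ and $\gamma_1\ge0$ on $\Theta$. For $\alpha>0$, their MDPDE minimizes
$$\sum_{t=1}^n\Big\{\sum_yg\big(y|\lambda_{t,t-1}(\theta)\big)^{1+\alpha}-\Big(1+\frac1\alpha\Big)g\big(Y_t|\lambda_{t,t-1}(\theta)\big)^\alpha\Big\}.\tag{3.2}$$

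**Proposition 3.2.** *Fix $\alpha>0$, $n$ and the sample, and let $Y_1\to\infty$. Then every limit point of the MDPDE maximizes $\alpha_0/(1-\beta_1)$ over $\Theta$.*

Thus one outlier sends the MDPDE to a set which does not depend on the data.

### 3.3 A model with a hidden state

Consider the Poisson model with
$$\lambda_t=\theta+\max(s_t,0),\qquad s_t=\tfrac12s_{t-1}+X_{t-1},\qquad\Theta=[1,3],\quad\mathcal X=\mathbb R.\tag{3.3}$$
Its memory is geometric, but the counts do not reveal the size of a negative $s_t$.

**Proposition 3.3.** *There are absolute constants $K,c>0$ such that, for every small $\varepsilon$, the model (3.3) has two solutions satisfying (A0)–(A3) with the following properties. Their parameters differ by at least $c\,\varepsilon\log^{1/4}(1/\varepsilon)$. They can be coupled so that, with probability tending to one, the samples differ at no more than $\varepsilon n$ times.*

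Hence no estimator in this model satisfies the conclusion of Theorem 2.1 with $N=m$.

## 4 Proofs of the main results

The letter $C$ denotes constants which depend only on the model and $K$. Let $\mathbb E_X$ denote integration over $U$ with $X$ fixed, and let $\mathcal F_t=\sigma(X;U_s,\,s\le t)$. We write $h=\|\theta-\theta^*\|$, and $*$ for convolution of sequences. A superscript $\theta$ on a statistic means that it is evaluated along $Z^\theta$ instead of $Z$.

The variable $W_t=C(1+\sum_ic_i\|Z_{t-i}\|)$ bounds $\lambda_t(\theta)$, $\lambda_{t,J}(\theta)$ and their first two derivatives, and $\|W_0\|_2\le C$. The function
$$\mu_M'(\lambda)=\operatorname{Cov}_\lambda(Y\wedge M,Y)/V(\lambda)$$
is continuous, lies in $(0,1]$ and increases to $1$ with $M$. By Dini's theorem, the convergence is locally uniform.

A statistic at time $t$ is called *$\ell$-Lipschitz* if changing the counts changes it by at most $\sum_{i\ge0}\ell_i|y_{t-i}-y'_{t-i}|$. Since counts are integers, a statistic with window $k$ and bound $\eta$ is $\ell$-Lipschitz with $\ell_i=2\eta\mathbf 1_{\{i<k\}}$.

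### 4.1 Proof of Theorem 2.1

The first lemma collects the coupling bounds. Part (iv) uses the projection method of Wu (2005).

**Lemma 4.1.** *There is a non-negative sequence $(r_i)_{i\ge0}$ with $\sum_i(1+\sqrt i)r_i<\infty$ such that the following hold for every $\theta$.*

*(i) If $d_s,u_s\ge0$, $\sup_s\mathbb Ed_s<\infty$ and $d\le a(\theta)*d+u$, then $d\le r*u$ a.s.*

*(ii) $\mathbb E_X|Y_t-Y_t^\theta|\le h\overline W_t$, where $\overline W_t=\sum_ir_i\mathbb E_XW_{t-i}$.*

*(iii) There is $G_n$, free of $\theta$, with $\|G_n\|_2=o(\sqrt n)$, such that a.s., for all $x\in\mathcal X^n$,*
$$\sum_{t=1}^n\mathbb E_X|Y_t^{\theta,x}-Y_t^\theta|\le G_n+C\sum_{t=1}^n\|x_t-X_t\|.$$

*(iv) If $\varphi_t=\varphi(Z_t,Z_{t-1},\dots)$ is bounded and $\ell$-Lipschitz, then*
$$\Big\|\sum_{t=1}^n(\varphi_t-\mathbb E_X\varphi_t)\Big\|_2\le\sqrt n\sum_{i\ge0}\min\big\{\|\varphi_0\|_2,\ C(\ell*r)_i\big\}.$$

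**Proof of Lemma 4.1.**
(i) Choose a large $i_0$. Replace $a_i(\theta)$ by $b_i$ for $i>i_0$, and round it upwards to a fine grid for $i\le i_0$. This gives finitely many dominating sequences $a$, each with sum $A<1$. Since the square root is subadditive,
$$\sum_i\sqrt i\,(a^{*j})_i\le jA^{j-1}\sum_i\sqrt i\,a_i.$$
Let $r$ be the sum of $\sum_{j\ge0}a^{*j}$ over these sequences. Iterating the inequality for $d$ proves the claim, because $a^{*j}*d\to0$ in $L^1$.

(ii) Put $D_s=|Y_s-Y_s^\theta|$. By (2.2) and (A1),
$$\mathbb E(D_s|\mathcal F_{s-1})\le\sum_ia_i(\theta)D_{s-i}+hW_s.\tag{4.1}$$
Apply (i) to $d_s=\mathbb E_XD_s$.

(iii) For two covariate paths $x,x'$, the same argument bounds the expected difference of the counts at time $t$ by $\sum_i(r*b)_i\|x_{t-i}-x'_{t-i}\|$. Apply this first to $X$ and its version with zero past, and then to that version and $x$. The claim follows with
$$G_n=\sum_{t=1}^n\sum_{i\ge t}(r*b)_i\|X_{t-i}\|.$$
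Indeed, $\|G_n\|_2\le\sqrt K\sum_i(i\wedge n)(r*b)_i$, which is $o(\sqrt n)$ because $\sum_i\sqrt i\,(r*b)_i<\infty$.

(iv) Let $P_s=\mathbb E(\cdot|\mathcal F_s)-\mathbb E(\cdot|\mathcal F_{s-1})$. Replace $U_s$ by an independent copy $U_s'$, and mark the resulting variables with a prime. Then $P_s\varphi_t=\mathbb E(\varphi_t-\varphi_t'|\mathcal F_s)$. By (2.2) and (i), for $u\ge s$,
$$\mathbb E\big(|Y_u-Y_u'|\ \big|\ \mathcal F_s,U_s'\big)\le r_{u-s}|Y_s-Y_s'|.$$
Hence $\|P_{t-i}\varphi_t\|_2$ is at most the $i$th minimum in the statement. The zero–one law for $U$, applied given $X$, yields $\varphi_t-\mathbb E_X\varphi_t=\sum_{i\ge0}P_{t-i}\varphi_t$. For fixed $i$, the terms are orthogonal in $t$, and the triangle inequality concludes. ∎

The second lemma shows that the corrections (2.5) remove the bias exactly, and that they are small for every possible sample.

**Lemma 4.2.** *Under (B), $|\Gamma_{j,t}|\le\eta_j:=CM\varrho^{k_j/2}$ for all values of the observations. The statistic $\Psi_t=\psi_t-\sum_{j\ge0}\Gamma_{j,t}$ satisfies $\mathbb E_X\Psi_t^\theta=0$.*

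**Proof of Lemma 4.2.**
All expectations refer to the model with parameter $\theta$ and a fixed covariate path. Conditioning on the past at time $t-1$ gives $\mathbb E\psi_t=\mathbb E\,v_t\{\mu_M(\lambda_t)-\mu_M(\widehat\lambda_t)\}$. So $\|H_0\|_\infty\le MK\varrho^k$ by (2.4).

Now start the model from any state at time $s_0=t-k_{j+1}$, and let $s=t-k_j$. Omitting the covariates from the notation, the Markov property gives
$$\mathbb E\Psi_{j+1,t}=\mathbb E\big\{H_j(\sigma_s)-H_j(\widehat\sigma_{j,t})\big\}.$$
The two terms integrate the same function $\Psi_{j,t}$ against two laws of $(Y_{s+1},\dots,Y_t)$. The successive conditional distributions of these laws are $g(\cdot|\lambda_u)$ and $g(\cdot|\lambda_u^{(s_0)})$. Exchanging them one at a time, we obtain
$$|H_j(\sigma_s)-H_j(\widehat\sigma_{j,t})|\le\|\Psi_{j,t}\|_\infty\sum_{u=s+1}^t\mathbb E\Big(\big\|g(\cdot|\lambda_u)-g(\cdot|\lambda_u^{(s_0)})\big\|_{\ell^1}\Big|\ \mathcal F_s\Big).$$
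Take expectations and use (2.4). Since the initial state and the covariates were arbitrary,
$$\|H_{j+1}\|_\infty\le C\varrho^{k_j}\|\Psi_{j,t}\|_\infty.$$

Let $B_j=\max_{i\le j}\|\Psi_{i,t}\|_\infty$. By (2.5), $B_1\le CM$ and $B_{j+2}\le(1+C\varrho^{k_j})B_{j+1}$. Thus $\sup_jB_j\le CM$, and $|\Gamma_{j,t}|\le\|H_j\|_\infty\le\eta_j$. Finally, $\Psi_{j,t}\to\Psi_t$ uniformly, and $|\mathbb E_X\Psi_{j,t}^\theta|\le\|H_j\|_\infty\to0$. ∎

The third lemma compares $Q_n^v$ with the martingale estimating function of the clean process, whose terms are
$$\xi_t(\theta)=v_t\big\{Y_t\wedge M-\mu_M(\lambda_t(\theta))\big\}.$$

**Lemma 4.3.** *For each $\theta$ and each instrument $v$, almost surely, for all $\widetilde Z$,*
$$\Big|Q_n^v(\theta)-\frac1n\sum_{t=1}^n\xi_t(\theta)\Big|\le C_{J,k}\frac{1+G_n+N(\widetilde Z)}n+\frac hn\sum_{t=1}^nR_t+|\Xi_n^v(\theta)|.\tag{4.2}$$
*Here $(R_t)$ is a non-negative stationary function of $X$, free of $\theta$ and $v$, and $\Xi_n^v(\theta)$ is free of $\widetilde Z$. Moreover,*
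$$\mathbb ER_0+\sqrt n\,\|\Xi_n^v(\theta)\|_2\le\epsilon_{J,k},\qquad\lim_{k\to\infty}\epsilon_{J,k}=0.$$
*The numbers $C_{J,k}\ge1$ and $\epsilon_{J,k}$ depend only on $J$, $k$, the model and $K$.*

**Proof of Lemma 4.3.**
Under (B), let $\Psi_t$ be as in Lemma 4.2. Otherwise, let $\Psi_t=\psi_t-\mathbb E_X\psi_t^\theta$, and put $\Gamma_{j,t}=\eta_j=0$. In both cases,
$$\mathbb E_X\Psi_t^\theta=0=\mathbb E_X\xi_t^\theta.\tag{4.3}$$
Also, $\bar\eta:=\sum_jk_{j+1}\eta_j$ tends to $0$ as $k\to\infty$, for fixed $J$.

**(1.) The outliers.** One observation enters at most $k$ of the $\psi_t$, and at most $k_{j+1}$ of the $\Gamma_{j,t}$. The numbers of terms omitted at the start of the sample satisfy the same bounds. Under (B), therefore,
$$\Big|nQ_n^v(\theta)-\sum_{t=1}^n\Psi_t\Big|\le(1+2m)(Mk+\bar\eta).$$
In the general case, we also use
$$|\bar\psi_t(\theta,x)-\mathbb E_X\psi_t^\theta|\le2M\sum_{t-k<u\le t}\big(\mathbf 1_{\{x_u\ne X_u\}}+\mathbb E_X|Y_u^{\theta,x}-Y_u^\theta|\big)$$
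and Lemma 4.1(iii) with $x=\widetilde X$. This gives the first term of (4.2).

Put $e_t=\psi_t-\xi_t=v_t\{\mu_M(\lambda_t)-\mu_M(\widehat\lambda_t)\}$ and $\Delta_t=e_t-\sum_j\Gamma_{j,t}$. The variables $\Psi_t-\xi_t$ and $\Delta_t$ differ by a function of $X$. So (4.3) gives
$$\Psi_t-\xi_t=(\Delta_t-\mathbb E_X\Delta_t)+\mathbb E_X(\Delta_t-\Delta_t^\theta).\tag{4.4}$$
We take $\Xi_n^v(\theta)$ to be the average of the first term.

**(2.) The truncation error.** There is a summable sequence $\ell$, free of $k$ and $\theta$, such that $\lambda_t$ and $\widehat\lambda_t$ are $\ell$-Lipschitz and
$$|\lambda_t(\theta)-\widehat\lambda_t(\theta)|\le T_t:=\sum_{i\ge k/2}\ell_i(1+\|Z_{t-i}\|).\tag{4.5}$$
In the general case, take $\ell=b$. Under (B), a perturbation at lag $i$ is damped by the factor $C\beta^{i/p}$. In particular, $\lambda_u\le C\sum_{i\ge1}\beta^{i/p}(1+\|Z_{u-i}\|)$. The $p$ initial errors of the restarted filter are at most $\lambda_u+Y_u$, and occur at lags at least $k-p\ge k/2$. Hence $\ell_i=C\beta^{i/p}$ works.

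**(3.) The fluctuation.** The statistic $e_t$ is Lipschitz with coefficients $2J\mathbf 1_{\{i\le J\}}+2\ell_i$, which are summable and free of $k$. By (4.5), $\|e_0\|_2\le C\sum_{i\ge k/2}\ell_i$. By dominated convergence, the series in Lemma 4.1(iv) for $\varphi_t=e_t$ tends to $0$ as $k\to\infty$. For $\varphi_t=\sum_j\Gamma_{j,t}$, that series is at most $C\bar\eta$. This proves the bound on $\Xi_n^v(\theta)$.

**(4.) The drift.** It remains to bound the last term of (4.4) by $hR_t$. By Lemma 4.1(ii), the corrections contribute at most
$$2h\sum_j\eta_j\sum_{0\le i<k_{j+1}}\overline W_{t-i}.\tag{4.6}$$

For $e_t$, choose an integer $L$ with $J\le L\le k/4$, and let $\tau=\min(1,T_t+T_t^\theta)$. This variable is $\mathcal F_{s_0}$-measurable, where $s_0=t-\lceil k/2\rceil$. We have $|e_t|+|e_t^\theta|\le2J\tau$. If $D_{t-1}=\dots=D_{t-L}=0$, then $v_t=v_t^\theta$. Otherwise, the sum of these integers is at least $1$. Consequently,
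$$|e_t-e_t^\theta|\le2\sum_{i>L}\ell_iD_{t-i}+2J\sum_{i=1}^L\tau D_{t-i}.\tag{4.7}$$
The conditional mean of the first term is at most $2h\sum_{i>L}\ell_i\overline W_{t-i}$.

For the second term, define
$$(d_s,u_s)=\begin{cases}\big(\mathbb E_X(\tau D_s),\ h\,\mathbb E_X(\tau W_s)\big),&s>s_0,\\[2pt] \big(\mathbb E_XD_s,\ h\,\mathbb E_XW_s\big),&s\le s_0.\end{cases}$$
Since $\tau\le1$ is $\mathcal F_{s_0}$-measurable, (4.1) implies $d\le a(\theta)*d+u$. Moreover, Lemma 4.1(ii) gives
$$\mathbb E_X\tau^2\le\overline T_t:=\sum_{i\ge k/2}\ell_i\big(2+2\,\mathbb E_X\|Z_{t-i}\|+\operatorname{diam}(\Theta)\overline W_{t-i}\big).$$
By Lemma 4.1(i) and the Cauchy–Schwarz inequality, for $t-L\le s<t$,
$$\mathbb E_X(\tau D_s)\le h\Big\{\sum_{i\ge0}r_i\big(\overline T_t\,\mathbb E_XW_{s-i}^2\big)^{1/2}+\sum_{i\ge k/4}r_i\,\mathbb E_XW_{s-i}\Big\}.\tag{4.8}$$

Together, (4.6)–(4.8) give a bound $hR_t$, with $R_t$ stationary and free of $\theta$ and $v$. It satisfies
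$$\mathbb ER_0\le C\bar\eta+C\sum_{i>L}\ell_i+CJL\Big\{\Big(\sum_{i\ge k/2}\ell_i\Big)^{1/2}+\sum_{i\ge k/4}r_i\Big\}.$$
This tends to $0$ if $L$ tends to infinity slowly enough with $k$. ∎

We now complete the proof of the theorem.

**(a) Identification.** Let $\theta\ne\theta^*$, and put
$$q=\frac{\lambda_0(\theta)-\lambda_0(\theta^*)}h,\qquad\nu=\mu_1(\lambda_0(\theta))-\mu_1(\lambda_0(\theta^*)).$$
Then $[q]_1\nu\ge0$ and $|\nu|\le hW_0$. By Chebyshev's inequality, there is a constant $w$ with $\mathbb P(W_0>w)\le1/(2K)$. The function $\mu_1'$ is bounded away from zero on $\Lambda\cap[0,w]$. Thus (A3) gives $\mathbb E([q]_1\nu)\ge2c_0h$, where $c_0>0$ depends only on the model and $K$.

Take the instrument (2.6) at the net point nearest to $(\theta^*,\theta,(\theta-\theta^*)/h)$. By (A1),
$$\|v_0-[q]_1\|_2\le C\Big(\frac1J+\sum_{i>J}c_i\Big).$$
We can therefore fix $J$ so that $\max_v|\mathbb E(v_0\nu)|\ge c_0h$ for every $\theta$. We then fix $k$ with $\epsilon_{J,k}\le c_0/8$.

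**(b) Bounds on the criterion.** We have
$$\frac1n\sum_{t=1}^n\xi_t(\theta)=\frac1n\sum_{t=1}^n\xi_t(\theta^*)-B_n^v(\theta)(\theta-\theta^*),\tag{4.9}$$
where, with $\theta^s=\theta^*+s(\theta-\theta^*)$,
$$B_n^v(\theta)=\frac1n\sum_{t=1}^nv_t\int_0^1\mu_M'(\lambda_t(\theta^s))\,\partial\lambda_t(\theta^s)^T\,ds.$$
The summands are continuous in $\theta$ and bounded by $W_t$. By the uniform ergodic theorem, there is an event $\mathcal E_n$, with probability tending to one, on which
$$\max_v\sup_\theta\|B_n^v(\theta)-\mathbb EB_n^v(\theta)\|\le\frac{c_0}4\qquad\text{and}\qquad\frac1n\sum_{t=1}^nR_t\le\frac{c_0}4.$$
Put $c'=c_0/2$. By (a) and Lemma 4.3, there is $C'\ge c'$ such that, on $\mathcal E_n$, for all $\theta\in\bigcup_j\Theta_j$ and all $\widetilde Z$,
$$c'h-\frac{CN}n-\zeta_n(\theta)\le Q_n(\theta)\le C'h+\frac{CN}n+\zeta_n(\theta).\tag{4.10}$$
Here
$$\zeta_n(\theta)=\frac{C(1+G_n)}n+\max_v\Big\{|\Xi_n^v(\theta)|+\Big|\frac1n\sum_{t=1}^n\xi_t(\theta^*)\Big|\Big\}$$
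is free of $\widetilde Z$. The $\xi_t(\theta^*)$ are bounded martingale differences, so $\|\zeta_n(\theta)\|_2\le C/\sqrt n$.

**(c) Localization.** Take $\gamma=c'/(4C')$. Let $\zeta_{n,j}$ be the maximum of $\zeta_n$ over the points of $\Theta_j$ within $3\delta_j$ of $\theta^*$. There are at most $(1+6/\gamma)^d$ such points. Hence
$$\mathbb P\big(\zeta_{n,j}>c'\delta_j/16\big)\le\frac C{n\delta_j^2}.$$
Summing a geometric series, we get an event of probability at least $\mathbb P(\mathcal E_n)-C\kappa^{-2}$ on which (4.10) holds and $\zeta_{n,j}\le c'\delta_j/16$ whenever $\delta_j\ge\kappa/\sqrt n$.

On this event, fix any $\widetilde Z$. Suppose that $\|\theta_j-\theta^*\|\le\delta_j$, which is true for $j=0$, and that
$$\delta_j\ge\max\Big\{\frac\kappa{\sqrt n},\ \frac{16CN}{c'n}\Big\},\tag{4.11}$$
with $C$ as in (4.10). The point of $\Theta_j$ nearest to $\theta^*$ is a candidate for $\theta_{j+1}$, and all candidates are within $3\delta_j$ of $\theta^*$. By (4.10),
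$$c'\|\theta_{j+1}-\theta^*\|\le C'\gamma\delta_j+c'\delta_j/4=c'\delta_{j+1}.$$
Let $j$ be the first index at which (4.11) fails, or $j_n$ if this is smaller. By induction, $\|\theta_j-\theta^*\|\le\delta_j$. The later steps have total length at most $4\delta_j$. So $\|\widehat\theta_n-\theta^*\|\le5\delta_j$, which proves (2.7). ∎

### 4.2 Proof of Theorem 2.2

Letting $\theta\to\theta^*$ along any direction in (A3) shows that $I$ is invertible.

Choose $k=k(J)$ such that $J\epsilon_{J,k}\to0$ as $J\to\infty$. Let $J\to\infty$ so slowly that
$$J^3C_{J,k}\big(1+m_n+\|G_n\|_2\big)=o(\sqrt n).$$
The explicit bound on $\|G_n\|_2$ in the proof of Lemma 4.1 makes this choice independent of the covariate law. Finally, let $M\to\infty$ with $M\le J$ and $M^3\sum_{i>J}c_i\to0$.

We use the discretization argument of Le Cam (1986). The estimator $\widehat\theta_n$ lies in a deterministic set whose points are separated by a multiple of $n^{-1/2}$. By Theorem 2.1, with probability arbitrarily close to one, all its values for $N(\widetilde Z)\le m_n$ lie within $O(n^{-1/2})$ of $\theta^*$. There are boundedly many such points. It therefore suffices to prove, for deterministic $\theta=\theta^*+O(n^{-1/2})$ and uniformly in $N(\widetilde Z)\le m_n$, that
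$$\sqrt n\,\mathbf Q_n(\theta)=S_n-I\sqrt n(\theta-\theta^*)+o_P(1),\qquad\widehat I_n(\theta)=I+o_P(1).\tag{4.12}$$

By Lemma 4.3 and Markov's inequality, $\mathbf Q_n(\theta)$ differs by $o_P(n^{-1/2})$ from (4.9), written with the vector $v_t=v_t(\theta)$. We treat the two terms of (4.9), writing $\lambda_t=\lambda_t(\theta^*)$ and $w_t=\partial\lambda_t/V(\lambda_t)$.

(i) By (A0), (A1) and the Cauchy–Schwarz inequality, $\mathbb E\|v_0-[w_0]_M\|\le C(h+\sum_{i>J}c_i)$. Hence
$$M^2\,\mathbb E\|v_0-[w_0]_M\|^2\le CM^3\Big(h+\sum_{i>J}c_i\Big)\longrightarrow0.$$
The conditional variances of $Y_0\wedge M$ and $(Y_0-M)^+$ are at most $V(\lambda_0)$, and the second tends to $0$. Since $\|w_0\|^2V(\lambda_0)\le CW_0^2$, dominated convergence now gives
$$\mathbb E\big\|v_0\{Y_0\wedge M-\mu_M(\lambda_0)\}-w_0(Y_0-\lambda_0)\big\|^2\longrightarrow0.$$
These differences, indexed by time, are stationary martingale differences. So $n^{-1/2}\sum_t\xi_t(\theta^*)=S_n+o_P(1)$.

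(ii) The summands of $B_n^v(\theta)$ are stationary and bounded by $CW_t^2$. They converge in probability to $w_t\partial\lambda_t^T$, hence also in $L^1$. By the ergodic theorem, $B_n^v(\theta)\to I$ in probability. The same argument applies to $\widehat I_n(\theta)$ computed from the clean sample. The outliers change this matrix by at most $CM^2Jm_n/n=o(1)$.

This proves (4.12). In particular, the update is $O_P(n^{-1/2})$, so it is performed with probability tending to one. The central limit theorem for stationary ergodic martingale differences gives $S_n\xrightarrow{\mathcal D}\mathcal N_d(0,I)$. ∎

### 4.3 Proof of Theorem 2.3

We use a two-point argument, as in Chen *et al.* (2018) for independent data. It suffices to couple the two samples so that, with probability at least $2/3$, they have the same covariates and differ in at most $m$ counts. On that event, the second sample is an admissible modification of both. Its estimate is at distance at least $h/2$ from one of the two parameters.

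Suppose that $m\ge\sqrt n$. By Lemma 4.1(ii), $Y$ and $Y^\theta$ differ on average at no more than $Cnh\le Ccm$ times. Markov's inequality gives the claim for small $c$.

Suppose that $m<\sqrt n$. Let $Y'$ equal $Y$ up to time $0$, and follow the model with parameter $\theta$ afterwards. Since $1/V$ is bounded, the Kullback–Leibler divergence between $g(\cdot|\lambda)$ and $g(\cdot|\lambda')$ is at most $C(\lambda-\lambda')^2$. By the chain rule and Pinsker's inequality, the samples from $(Y,X)$ and $(Y',X)$ are within $C\sqrt n\,h\le Cc$ in total variation. By Lemma 4.1(i),
$$\sum_{t=1}^n\mathbb E|Y_t'-Y_t^\theta|\le Ch\sum_i(i\wedge n)r_i=o(1).$$
For small $c$ and large $n$, the two samples can thus be coupled to coincide with probability at least $2/3$. ∎

### 4.4 Proof of Proposition 3.1

Only (2.4) needs proof. Since $\partial_\lambda g(y|\lambda)=g(y|\lambda)(y-\lambda)/V(\lambda)$,
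$$\|g(\cdot|\lambda)-g(\cdot|\lambda')\|_{\ell^1}\le\Big|\int_\lambda^{\lambda'}V(u)^{-1/2}\,du\Big|.\tag{4.13}$$
By linearity and $\phi_\theta\ge0$, there are deterministic weights $0\le w_{t,s}\le C\beta^{t/p}$ such that
$$\lambda_t-\lambda_t^{(0)}=\sum_{s=1}^pw_{t,s}(\lambda_s-\lambda_s^{(0)}),\qquad\lambda_t\ge\sum_{s=1}^pw_{t,s}\lambda_s.\tag{4.14}$$
Also, $|\lambda_s-\lambda_s^{(0)}|\le|Y_s-\lambda_s|$ for $1\le s\le p$.

(i) The right side of (4.13) is at most $2|\lambda-\lambda'|/\sqrt\lambda$. By (4.14), the expectation in (2.4) is at most
$$2\sum_{s=1}^p\sqrt{w_{t,s}}\ \mathbb E\frac{|Y_s-\lambda_s|}{\sqrt{\lambda_s}}\le C\beta^{t/(2p)}.$$

(ii) Here $V(\lambda)\asymp\lambda^2$ on $\Lambda=[\underline c,\infty)$. The left side of (4.13) is therefore at most $\min\{2,C|\log(\lambda'/\lambda)|\}\le C|\lambda'-\lambda|/\lambda$. Put
$$q_t=|\lambda_t-\lambda_t^{(0)}|/\lambda_t,\qquad\bar q_t=\max_{0\le i<p}q_{t-i}.$$
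Then $\mathbb E\bar q_p\le C$, and for $t>p$,
$$q_t\le\bar q_{t-1}\,\frac{\sum_i\beta_i\lambda_{t-i}}{\lambda_t}.$$
Thus $\bar q_t$ is non-increasing. If $Y_u\ge\lambda_u/2$ for $t<u\le t+2p$, the hypothesis on $\phi_\theta$ gives $\bar q_{t+2p}\le\bar q_t/(1+c/2)$. By the Paley–Zygmund inequality, this event has conditional probability bounded below given $\mathcal F_t$. So $\mathbb E\bar q_t$ decreases geometrically, uniformly in $\theta$, the initial state and the covariates.

(iii) The initial errors in (4.14) are bounded, and (4.13) concludes. ∎

### 4.5 Proof of Proposition 3.2

For $2\le t\le n$, we have $\lambda_{t,t-1}(\theta)\ge\alpha_1\beta_1^{t-2}Y_1\to\infty$, uniformly on $\Theta$. The $t$th term of (3.2) is bounded in absolute value by $(2+1/\alpha)\max_yg(y|\lambda_{t,t-1})^\alpha$, which tends to $0$.

For $t=1$, the mean is $\alpha_0/(1-\beta_1)$, and the probability of $Y_1$ tends uniformly to $0$. Hence (3.2) converges uniformly to $D(\alpha_0/(1-\beta_1))$, where $D(\lambda)=\sum_yg(y|\lambda)^{1+\alpha}$.

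For $\lambda'>\lambda$, the Poisson law with mean $\lambda'$ is a non-trivial mixture of translates of the Poisson law with mean $\lambda$. By strict convexity, $D(\lambda')<D(\lambda)$. The result follows from the compactness of $\Theta$. ∎

### 4.6 Proof of Proposition 3.3

Let $L=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$, $\delta=L^{-3/4}$ and $\pi=\varepsilon L/6$. Divide $\mathbb Z$ into blocks of length $L$, with a uniformly distributed origin. Mark the blocks independently with probability $\pi$.

For the first process, take $\theta=2$. Let $s_t=\delta$ on unmarked blocks, and $s_t=\delta(1-2^{L-i})\le0$ at the $i$th time of a marked block. Define $X_{t-1}=s_t-s_{t-1}/2$. This process is stationary and ergodic. It equals $\delta/2$ except at no more than two times per marked block, and $|X_t|\le2^L$. Hence $\mathbb EX_0^2\le1+4^L\cdot2\pi/L\le2$.

For the second process, take $X_t\equiv\delta/2$ and $\theta'=2-\pi\delta$. Both processes satisfy (A0)–(A3) with an absolute constant $K$, and
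$$\theta-\theta'=\varepsilon L^{1/4}/6.$$

In the first process, the total count of a block is Poisson with a random mean $A$. This mean equals $2L$ with probability $\pi$, and $(2+\delta)L$ otherwise. In the second process, the total is Poisson with mean $\mathbb EA$. The Poisson distribution function $G_u$ satisfies $\partial_uG_u(y)=-g(y|u)$, so $\sum_y|\partial_u^2G_u(y)|\le u^{-1/2}$. By Taylor's formula, the quantile coupling of the two totals has expected absolute difference
$$\sum_y\big|\mathbb EG_A(y)-G_{\mathbb EA}(y)\big|\le\frac{\operatorname{Var}A}{2\sqrt{2L}}\le\pi\delta^2L^{3/2}=\pi.$$

In both processes, given the total, the individual events are placed independently and uniformly in the block. Use the same positions for as many events as possible. Then draw the mark from its conditional law given the first total. Do this independently for each block.

The expected number of times at which the processes differ is at most $3\pi$ per block, that is, $\varepsilon/2$ per unit of time. The law of large numbers completes the proof. ∎
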